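# Smooth Strongly Convex Functions are Optimal Values of Separable Convex Programs with Linear Constraints

Claude

*Autonomous unpublished manuscript*

We prove that a $C^s$ function of $n$ variables, $s>2n$, whose Hessian is positive definite on a compact convex set, agrees on that set with the optimal value function of a finite program having a separable convex objective and linear equality constraints. The exponent $2n$ cannot be lowered. For $2\le s<2n$, a generic $C^s$ function has no such representation on any cube, even when separable convex inequality constraints are admitted. The case $s=2n$ is left open.

## 1. Introduction

Consider the parametric convex program

$$\min\Big\{\sum_{j=1}^N\varphi_j(z_j)\ :\ z=Ux+Vy,\ y\in\mathbb R^m\Big\},\tag{1}$$

where $x\in\mathbb R^n$ is a parameter, $U,V$ are matrices and the $\varphi_j$ are convex functions of one variable. This is a monotropic program in the sense of Rockafellar [11], who showed that such programs have no duality gap when feasible. Tseng [14] extended this to separable convex inequality constraints. Li and Jeyakumar [9] deduced optimality conditions that need no constraint qualification, and showed by example that these conditions can fail without separability.

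It is natural to ask how large the separable class is once auxiliary variables are allowed. For functions given by suitable formulas, reformulations can be found from composition rules [10]. For general functions, Kolmogorov's superposition theorem [8] separates the variables, but it does not preserve convexity.

Our aim is to show that, for smooth and strongly convex data on a compact set, separability is no restriction. If $f$ is of class $C^s$, $s>2n$, near a compact convex set $X\subset\mathbb R^n$, and $\nabla^2f\succ0$ on $X$, then

$$f(x)=\min_{y\in\mathbb R^m}\ \sum_{j=1}^N\varphi_j\big(\langle u_j,x\rangle+\langle v_j,y\rangle\big)\qquad(x\in X)$$

for finitely many convex functions $\varphi_j:\mathbb R\to\mathbb R$ with locally Lipschitz derivatives. The identity is exact, and no nonlinear constraint is used. For $2\le s<2n$ it fails generically. This is an existence result: the programs are very large, and we make no algorithmic claim.

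The closest positive results known to us concern semialgebraic sets. Helton and Nie [6] found semidefinite lifts under smoothness and curvature assumptions. Scheiderer [13] found second-order cone lifts of compact convex semialgebraic sets with Nash-smooth, positively curved boundary. Our functions need not be semialgebraic, and our building blocks are univariate. Obstructions to lifts by small blocks, coming from the facial structure, are given by Saunderson [12], following Fawzi and Averkov.

The proof borrows several ideas. Addressing small cubes by sums of staircase functions is due to Kolmogorov [8], and Lipschitz versions are due to Fridman [4] and Kahane [7]. Fenchel–Young gaps are used to encode compositions in [5]. Log-sum-exp approximation of convex functions is studied in [3]. The negative result follows Vitushkin's entropy method [15]. The main new step is to round the univariate functions to integer splines at every scale. After rounding, the dependence of the error on the auxiliary variables has only finitely many local shapes, and these can be cancelled without adding further variables.

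Section 2 collects three lemmas. In Section 3, we construct a sum of ridge functions that agrees with a given function to first order along a Lipschitz surface. In Section 4, we turn this into a convex program and examine the hypotheses.

## 2. Preliminaries on Ridge Sums and Lattice Paths

Let $I=[0,1]$. For noninteger $s$, $C^s$ is the Hölder class. We write $\{t\}$ for $t$ minus a nearest integer, and $\operatorname{frac}t=t-\lfloor t\rfloor$. The first $n$ coordinates of $q\in\mathbb R^M$ are called $x_1,\dots,x_n$, and a function on $\mathbb R^n$ is also regarded as a function of $q$.

A *ridge sum* is a finite sum $\sum_\nu G_\nu(\langle\nu,q\rangle)$. A function is *representable* on $X$ if it equals the attained minimum (1) for all $x\in X$, with each $\varphi_j$ convex and $\varphi_j'$ locally Lipschitz. Sums, positive multiples and affine changes of variable preserve representability.

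A map $Q(x)=(x,y)\in\mathbb R^M$ is *triangular* if $y_j=\psi_j(p_j)$ for each $j$, where $\psi_j:\mathbb R\to\mathbb R$ is $2$-Lipschitz and $p_j$ is a sum of distinct coordinates among $x_1,\dots,x_n,y_1,\dots,y_{j-1}$.

The first lemma follows from spline quasi-interpolation [1] by rounding the coefficients.

**Lemma 2.1.** *Let $\psi$ be the cardinal B-spline of degree $d+1$. Let $\alpha,\tau>0$, and let $G^{(d)}$ be Lipschitz on $\mathbb R$ with constant $\alpha\tau^{-d-1}$. Then there are integers $n_l$ such that $\widehat G(t)=\alpha\sum_ln_l\psi(t/\tau-l)$ satisfies $\|(\widehat G-G)^{(i)}\|_\infty\le C_d\,\alpha\tau^{-i}$ for $0\le i\le d+1$.*

**Lemma 2.2.** *Let $\Gamma:[-2,2]\to\mathbb R^m$ be $L$-Lipschitz for $\|\cdot\|_1$, and let $\tau>0$. There is a continuous $Z:\mathbb R\to\mathbb R^m$ with $\|Z-\Gamma\|_1\le(m+2)\tau$ on $[-2,2]$ and the following property. On each step $[b\tau/L,(b+1)\tau/L)$, $b\in\mathbb Z$, the path $Z$ starts in $\tau\mathbb Z^m$ and at most one coordinate moves, with slope $\pm L$.*

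*Proof.* Extend $\Gamma$ by constants, and start to the left of $-2$ with error at most $m\tau$. During a step, $\Gamma$ moves by at most $\tau$. If some coordinate of the resulting error has modulus at least $\tau$, move $Z$ so as to reduce it by $\tau$. Otherwise keep $Z$ fixed. In both cases the error is at most $m\tau$ at the end of the step. $\square$

We call $Z$ a *lattice path*, and say that the moving coordinate *winds*. A coordinate that does not wind lies in $\tau\mathbb Z$. At most two coordinates wind on an interval shorter than a step.

**Lemma 2.3.** *For each $D\ge1$ there is a smooth $1$-periodic function $H$ such that*

$$[t_1,\dots,t_D]:=2^{-D}\sum_{e\in\{\pm1\}^D}e_1\cdots e_D\,H(e_1t_1+\dots+e_Dt_D)$$

*is bounded in modulus by $C\prod_i|\{t_i\}|$, and equals $\prod_i\{t_i\}$ whenever $\sum_i|\{t_i\}|\le1/4$.*

*Proof.* Take a smooth $1$-periodic $\chi$ of mean zero with $\chi=1$ on $[-\frac14,\frac14]$. Let $H$ be periodic with $H^{(D)}=\chi$. The bracket is $1$-periodic in each $t_i$. It equals $t_1\cdots t_D$ times the average of $\chi(\langle s,t\rangle)$ over $s\in[-1,1]^D$. $\square$

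## 3. Ridge Sums and First-Order Agreement on a Surface

Fix integers $n\ge1$ and $K\ge2$, and put

$$\gamma=Kn+4,\qquad r=4\gamma+4,\qquad d=2\gamma(2\gamma+2).$$

**Theorem 3.1.** *There are integers $M$ and $B_*\ge2$, and a finite set $\mathcal N\subset\mathbb Z^M$, depending only on $n$ and $K$, with the following property. Let $B_0$ be a positive integer power of $B_*$, and put*

$$B_k=B_0^{(2\gamma)^k},\qquad\tau_k=B_k^{-2r-2},\qquad\alpha_k=\tau_k^{2\gamma+1}.$$

*Let $f=\sum_{k\ge0}f_k$, where $f_k\in C^\infty(\mathbb R^n)$ and*

$$|\partial^\beta f_k|\le\alpha_k\tau_k^{-(K-1)|\beta|}\qquad(|\beta|\le d+1).\tag{2}$$

*Then there are a triangular map $Q:I^n\to\mathbb R^M$ and a ridge sum $\Phi(q)=\sum_{\nu\in\mathcal N}G_\nu(\langle\nu,q\rangle)$, with $G_\nu\in C^2$ and $|G_\nu''|\le1$, such that*

$$\Phi(Q(x))=f(x),\qquad\nabla\Phi(Q(x))=(\nabla f(x),0)\qquad(x\in I^n).\tag{3}$$

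The proof occupies this section. It proceeds by *levels* $k=0,1,\dots$. Each level has one rounding, followed by $r$ correction *stages* $j=0,\dots,r-1$.

### Step 1. Constants, coordinates and the induction

The constants are chosen in the following order, each depending only on $n$, $K$ and the earlier ones:

- an integer $J$ and the dimension $M$;
- the number of *labels*, and then $\mathcal N$;
- a finite set $S$ of *states*;
- finitely many distinct primes greater than $2J$, with product $\Pi$;
- a small power $\eta_0$ of $1/2$;
- a large multiple $B_*$ of $J\Pi\eta_0^{-10}$.

The constants $C$ and those in $O(\cdot)$ are independent of $k$, $\eta_0$ and $B_*$. At level $k$ we drop the subscript from $B,\tau,\alpha$, and set

$$\eta=2^{-k}\eta_0,\quad L=2-2^{-k},\quad h=\tau^K,\quad\lambda=\tau^{Kn+2},$$

$$\varepsilon_j=\tau\lambda B^{-2j},\qquad\delta_j=\eta^6\varepsilon_j,\qquad\kappa_j=\eta^8\varepsilon_j.$$

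Then $\tau,h,\lambda,\varepsilon_j$ are powers of $B$, $L\in\eta\mathbb Z$, and $J\Pi\eta^{-10}$ divides $B$. Also $\varepsilon_j\ge\tau^\gamma=\tau_{k+1}^{1/2}$. A quantity is *negligible* if it is $O(\eta^{-C}\tau_{k+1}^{2\gamma+2})$. In particular, $\tau^d$ and $(\tau_{k+1}/\kappa_j)^r$ are negligible.

The map $Q$ has the form $Q(x)=\big(x,(\Gamma_p(p(x)))_p\big)$. Here $p$ runs over a finite list of scalar arguments, called *clocks*, and each $\Gamma_p:[-2,2]\to\mathbb R^m$ is a curve. There are three kinds of clock.

1. The variables $x_i$. The curve of $x_i$ has six *code* coordinates and, for each stage, six *index* coordinates.
2. The $6^n$ sums $u$ formed by taking one code coordinate from each $x_i$. For each stage, the curve of $u$ has three *state* coordinates and three *key* coordinates.
3. For each $i$, $u$ and $j$, all sums of a stage-$j$ index coordinate of $x_i$ and a stage-$j$ state coordinate of $u$.

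In addition, every curve has thirteen *channels* for each stage $j$. A channel consists of three coordinates $z,\sigma,w$ and $m_j$ *data* coordinates, with $m_j$ specified in Step 4. Curves are padded with unused coordinates to a common dimension $m$.

Let $N$ be the number of clocks and put $d_1=d+1+4r^2N$. We take $J\ge10(n+1)d_1$ and $J>2C_n$, where $C_n$ is the constant in (9), which depends only on $n$.

Start with zero curves and $\Phi_{-1}=0$. At level $k$, replace each curve by the lattice path of Lemma 2.2. Then add to each coordinate at most one *pulse*, which is an $\eta$-Lipschitz function bounded by $\tau$. Call the resulting map $Q_k$. If $m\eta_0\le1/2$, the new curves are $(2-2^{-k-1})$-Lipschitz for $\|\cdot\|_1$, as the next level requires. Moreover

$$\|Q_k-Q_{k-1}\|_\infty\le C_0\tau_k,$$

where $C_0$ depends only on $n$ and $M$. All clocks stay in $[-1,1]$.

Put $f_{\le k}=f_0+\dots+f_k$ and $\Delta_k=(2C_0+3)\tau_{k+1}$. We construct ridge sums $\Phi_k$, with directions in $\mathcal N$, whose univariate functions satisfy $\operatorname{Lip}G_\nu^{(d)}\le\tau_{k+1}^{-(d+1)/2}$, and such that

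$$|f_{\le k}(q)-\Phi_k(q)|\le\alpha_{k+1}\quad\text{if }\|q-Q_k(x)\|_\infty\le\Delta_k\text{ for some }x\in I^n.\tag{4}$$

Assume this for $k-1$.

### Step 2. Rounding leaves finitely many states

To *switch* a pulse to the value $V$ at time $t_0$ means to move it towards $V$ with slope $\pm\eta$, starting at $t_0$, and then to hold it at $V$.

Suppose $|V(l+2)-V(l)|\le\eta\mu/4$ for all integers $l$. The *staircase* with mesh $\mu$ and values $V$ is a pair of pulses, one for each parity. The pulse with the parity of $l$ is switched to $V(l)$ at time $(l-1)\mu$, so it equals $V(l)$ for $|t-l\mu|\le3\mu/4$.

Put three copies of a staircase of mesh $h$ on the code coordinates of $x_i$. Its values are $\lambda(2/h)^{i-1}l$ for $0\le l\le1/h$, and are constant beyond each end. Each grid point $v\in h\mathbb Z^n\cap I^n$ has the code

$$\operatorname{code}(v)=\lambda\sum_i(2/h)^{i-1}v_i/h.$$

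The codes are distinct multiples of $\lambda$ in $[0,\tau/2)$.

Let $Q^\circ$ be the map defined by the lattice paths and the code pulses. All remaining pulses will be $O(\varepsilon_0)$. Hence $Q_k(x)=Q^\circ(v)+O(h)$ when $\|x-v\|_\infty\le h$. Let $c(v)\in\tau\mathbb Z^M$ be a lattice point nearest to $Q^\circ(v)$, and put

$$Y=\frac{q-c(v)}{\tau},\qquad X_i=\frac{q_i-v_i}{h}\quad(i\le n).$$

Apply Lemma 2.1 to every univariate function of $\Phi_{k-1}$. Call the resulting ridge sum $\widehat\Phi$, and put $E=(f_{\le k}-\widehat\Phi)/\alpha$.

**Lemma 3.2.** *There is a finite list of polynomials of degree at most $d+1$, depending only on $n,M,\mathcal N,d$, with the following property. For each $v$ there are a member $P$ of the list and numbers $\rho_\beta$ such that*

$$E(q)=P(Y)+\sum_{|\beta|\le d}\rho_\beta X^\beta+O(\tau^d)\quad\text{for }q=Q^\circ(v)+O(h).\tag{5}$$

*Here $\rho_\beta=\sum_{i=0}^{(2r+2)d}D_{\beta,i}B^{-i}$, with $D_{\beta,i}\in B^{-1}\mathbb Z$ and $D_{\beta,i}=O(1)$.*

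*Proof.* By (4) for $k-1$, (2) and Lemma 2.1, we have $|E|\le2+C_d|\mathcal N|$ on the box $\|Y\|_\infty\le2$. Let $Y'$ be $Y$ with all but its first $n$ coordinates replaced by zero. Since $f_{\le k}$ depends only on these $n$ coordinates,

$$R(Y):=E(c(v)+\tau Y)-E(c(v)+\tau Y')$$

is an integer combination of the functions $\psi(\langle\nu,Y'\rangle-l)-\psi(\langle\nu,Y\rangle-l)$, with $\nu\in\mathcal N$ and $l\in\mathbb Z$.

Only finitely many of these functions are nonzero on the box, and they take rational values at rational points. Finitely many rational points determine an element of their span. Their integer combinations therefore form a discrete group. Since $|R|\le4+2C_d|\mathcal N|$, there are only finitely many possibilities for $R$.

Each possible $R$ is a $C^d$ piecewise polynomial with finitely many pieces. Our list consists of all these pieces. Let $P$ be a piece whose closed region contains $(Q^\circ(v)-c(v))/\tau$. Then $R-P=O((h/\tau)^{d+1})=O(\tau^d)$ at the points considered.

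The other term, $E(c(v)+\tau Y')$, is a bounded function of $q_1,\dots,q_n$. By (2)  and the induction hypothesis, its derivatives of order $d+1$ are $O(\tau^{-(K-1)(d+1)})$. By interpolation, its derivatives of order $i\le d$ at $v$ are $O(\tau^{-(K-1)i})$. Its Taylor polynomial of degree $d$ in $X$ thus has bounded coefficients and error $O(\tau^{d+1})$. Rounding these coefficients in base $B$ gives the $\rho_\beta$. $\square$

The *state* $\iota(v)$ consists of $P$ and the residues modulo $8$ of $c(v)/\tau$ and $v/h$. We identify the set $S$ of possible states with $\{0,\dots,|S|-1\}$.

The size of $S$ depends on $\mathcal N$. The correction must therefore use a set of directions that does not depend on $S$. We arrange this by giving each state its own period.

### Step 3. The other pulses

Assign a different prime $\pi(u,\iota)>2J$ to each pair consisting of a clock $u$ of the second kind and a state $\iota$. Choose $s(u,\iota)\in[0,\Pi)$ congruent to $1$ modulo $\pi(u,\iota)$ and to $0$ modulo all the other primes.

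*State and key pulses.* On the curve of $u$, these pulses are switched at the midpoints between consecutive multiples of $\lambda$. Within $\lambda/4$ of $\operatorname{code}(v)+\tau\mathbb Z$, the three stage-$j$ state pulses equal $\eta^5\varepsilon_j\iota(v)$, and the three stage-$j$ key pulses equal $J\varepsilon_js(u,\iota(v))$. Near the other multiples of $\lambda$ they vanish.

*Index pulses.* The stage-$j$ index coordinates of $x_i$ carry three copies of the staircase with mesh $\varepsilon_j$ and values $\eta^5\varepsilon_j|S|\,(l\bmod J\Pi\eta^{-3})$. All slope conditions hold if $\eta_0$ is small and $B_*$ is large.

*Channel pulses.* A *cell* of stage $j$ for a clock $p$ is an integer $b$. Its *local time* at $t$ is $t/\delta_j-b$. Its *span* is the interval of local times $[-2,4]$. It is *active* at $x$ if its local time at $p(x)$ lies in $[-1,3)$.

Assign to each cell a stage-$j$ channel that does not wind on its span, with different channels for cells at distance at most $5$. A greedy choice works, since at most $2+10$ channels are excluded. In Step 4 each cell receives a label $\ell\in\{1,\dots,\ell_*\}$ and bounded data $D\in B^{-1}\mathbb Z$. The pulses in its channel are switched as follows.

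| Local time | Switch |
|---|---|
| $-2$ | $\sigma$ to $\kappa_j\ell$, and each data coordinate to its $\kappa_jD$ |
| $-1$ | $z$ to $\kappa_j$ |
| $0$ | $w$ to $\kappa_j$ |
| $2$ | $z$ to $0$ |
| $3$ | all the others to $0$ |

Each switch takes less than $1/4$ in local time. In a channel that belongs to no active cell, at least one of $z,\sigma$ lies in $\tau\mathbb Z$ at $Q_k(x)$. Indeed, either the channel does not wind and the pulse of $z$ vanishes, or both pulses vanish and at most one of the two coordinates winds.

Let $\theta$ be the polynomial of degree $2r-1$ with $\theta(t)=O(t^r)$ at $0$ and $\theta(t)=1+O((t-1)^r)$ at $1$. From now on, $\|q-Q_k(x)\|_\infty\le\Delta_k$. For a coordinate that does not wind, a bar denotes its entry in $q$ minus the value of its lattice path. For an active cell $b$ put

$$\phi_b=\theta(\bar z/\kappa_j)\big(\theta(\bar w/\kappa_j)-\theta(\bar w'/\kappa_j)\big),$$

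where $z,w$ belong to the channel of $b$, and $w'$ is the $w$-coordinate of the channel of $b+1$.

By the table, $\phi_b$ is negligible unless the local time lies in $[0,2]$. On that interval the pulse of $z$ equals $\kappa_j$. Hence the sum of the $\phi_b$ over the four active cells telescopes to $1$, up to a negligible error.

A *multicell* $\mathbf b=(b_p)$ consists of one stage-$j$ cell for each clock. It is active if all its cells are. With $\phi_{\mathbf b}=\prod_p\phi_{b_p}$, we have

$$\sum_{\mathbf b\text{ active}}\phi_{\mathbf b}=1+\text{negligible}.\tag{6}$$

The three *parents* of a stage-$(j+1)$ cell $b'$ are the stage-$j$ cells whose local time at $b'\delta_{j+1}$ lies in $[-\frac12,\frac52)$. If $b'$ is active, its parents have local times in $(-\frac34,\frac{11}4)$, and so are active. For the remaining active cell $b$ of stage $j$, $\phi_b$ is negligible.

### Step 4. Labels and data

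At stage $j$, call the following pulses *old*: the code pulses, all pulses of earlier stages, and the key pulses of stage $j$. All other pulses are at most $\varepsilon_j$ in modulus.

Let $\Gamma_p^j$ be the lattice path plus the old pulses. For a stage-$j$ cell $b$ of $p$, put $t=b\delta_j$. Let $\hat q_a$ be coordinate $a$ of $\Gamma_p^j(t)$, rounded down to $\varepsilon_j\mathbb Z$. If $p=x_i$, we treat $x_i$ as one more coordinate of this curve, and obtain $\hat q_i$ by rounding $t$ down.

The slopes of the coordinates of $\Gamma_p^j$ have the form $eL+e'\eta$ with $e,e'\in\{0,\pm1\}$. Let $\mathcal M$ be the set of formal expressions $0$, $1$, $s_1$, $s_1s_2$, $s_1s_2s_3$ and $s_1(s_2+s_3s_4)$ in such slopes. Its size is an absolute constant, and its values lie in $\eta^3\mathbb Z$.

Consider a clock of the third kind belonging to $i,u,j$. Suppose that, modulo $\tau$, the multiple of $\eta^5\varepsilon_j$ nearest to $t$ is $\eta^5\varepsilon_j(|S|l+\iota)$, with $0\le l<J\Pi\eta^{-3}$ and $\iota\in S$. Put $\pi=\pi(u,\iota)$. For $\mu\in\mathcal M$ define $o(\mu)$ and $e(\mu)$ by

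$$\lfloor\mu l\rfloor\equiv\pi\,o(\mu)+e(\mu)\pmod{J\pi},\qquad0\le o(\mu)<J,\quad0\le e(\mu)<\pi.\tag{7}$$

The left side, modulo $J\pi$, depends only on $l$ modulo $J\Pi\eta^{-3}$.

The *label* of the cell records the following.

- The channel of $b+1$ and, if $j\ge1$, the channels and labels of the three parents.
- The right slope at $t$ of each coordinate of $\Gamma_p^j$, and which coordinate, if any, winds at $t$.
- The residues of each $\hat q_a/\varepsilon_j$ modulo $J$, and of $\lfloor\hat q_a/\tau\rfloor$ and $\lfloor\hat q_a/h\rfloor$ modulo $8$.
- For $p=x_i$, a stage-$j$ index coordinate that does not wind on the span and has the parity of the integer nearest to $t/\varepsilon_j$. If $j=0$, also a code coordinate chosen in the same way for $t/h$.
- For $p=u$, a state coordinate and a key coordinate of stage $j$ that do not wind on the span.
- For a clock of the third kind of stage $j$, the numbers $o(\mu)$ and the residues of $\lfloor\mu l\rfloor$ modulo $J$.

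Its *data* are the following.

- The base-$B$ digits of $\operatorname{frac}(\hat q_a/\tau)$, each divided by $B$. These are stored for each coordinate that carries an old pulse, for the coordinate that winds at $t$, and for $x_i$ if $p=x_i$. For every other coordinate, $\hat q_a\in\tau\mathbb Z$.
- For $p=u$, the numbers $D_{\beta,i}$ of the grid point whose code is within $\lambda/4$ of $t$ modulo $\tau$.
- For a clock of the third kind of stage $j$, the numbers $e(\mu)$.

Undefined entries are set to zero. Labels and data of stage $j$ use only old pulses, so the stages can be constructed in order.

The number $m_j$ of data is bounded in terms of $n,K,m_0,\dots,m_{j-1}$, because only one coordinate winds at $t$. This fixes $M$. The number $\ell_*$ of possible labels is bounded in terms of $n,K,J,M$. **Neither bound depends on $\mathcal N$, $S$ or the primes.**

### Step 5. Expressing the local variables

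A *chain* $\mathbf c=(\mathbf b_0,\dots,\mathbf b_j)$ is a sequence of multicells of stages $0,\dots,j$ in which each is, clock by clock, a parent of the next. It is active at $x$ if $\mathbf b_j$ is, and then all its members are.

Fix an active chain. For each $i$, take the $x_i$-cell $b$ of $\mathbf b_0$, and let $v_i$ be the multiple of $h$ nearest to $b\delta_0$. The code coordinates named in the labels of these cells define a clock $u$. Then

$$\|x-v\|_\infty\le h,\qquad u(x)\equiv\operatorname{code}(v)\pmod\tau.$$

Put $\iota=\iota(v)$, $\pi=\pi(u,\iota)$ and $\omega=J\pi\varepsilon_j$.

The *type* of the chain consists of the channels and labels of $\mathbf b_j$, the choices of first, second or third parent along the chain, and $\iota$. It determines $u$ and the channels and labels of all members. The *variables* of the chain are:

- the quantities $X_i$, $Y_a$ and $\rho_\beta$ belonging to $v$;
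- $W=\bar q_a/\varepsilon_i$, for each coordinate $a$ occurring in $\phi_{\mathbf b_i}$, $i<j$;
- the *deviations* $\xi=(q_a-Q_{k,a}(x))/\kappa_i$, for each data coordinate $a$ of a cell of $\mathbf b_i$, $i<j$.

All variables are $O(1)$, and a product of $r$ deviations is negligible.

**Lemma 3.3.** *Each variable of an active chain can be written as*

$$A_0+\sum_DA_D\,D+A'\Big\{\frac{q_a-o}{\omega}\Big\},\qquad\Big|\Big\{\frac{q_a-o}{\omega}\Big\}\Big|\le\frac{n+1}{J},\tag{8}$$

*where $D$ runs over the data of $\mathbf b_j$. The coefficients are $O(1)$. At a given level, the coefficients, $a$ and $o$ depend only on the type. The last term is omitted for $\rho_\beta$, and it is the only term for a deviation.*

*Proof.* For $\rho_\beta$, use the data of the $u$-cell.

The lattice paths and old pulses are piecewise affine. Inspect their held values and switching times. Apart from the stage-$j$ key pulses, all their intercepts lie in $\eta^8B\varepsilon_j\mathbb Z$. After multiplication by at most two slopes, these intercepts still lie in $\omega\mathbb Z$. In particular, the held value of a data coordinate of an earlier stage lies in $\omega\mathbb Z$. This proves (8) for deviations, with $o=0$.

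Key coordinates enter no clock. The intercepts of the stage-$j$ key pulses of the clocks $u'\ne u$ also lie in $\omega\mathbb Z$, by the choice of $s(u',\cdot)$. The stage-$j$ key pulses of $u$ are held at a value congruent to $J\varepsilon_j$ modulo $\omega$. Let $\chi_a=1$ for these three coordinates, and $\chi_a=0$ otherwise.

Let $l_i$ be the integer nearest to $b_{x_i}\delta_j/\varepsilon_j$, where $b_{x_i}$ is the $x_i$-cell of $\mathbf b_j$. For every clock, $p(x)=b_p\delta_j+O(\delta_j)$. Replace each coordinate of $\Gamma_p^j$ by its affine piece at $b_p\delta_j$, and substitute through the three kinds of clock. This gives

$$\frac{\hat q_a}{\varepsilon_j}\equiv\sum_{i=1}^n\lfloor\mu_{a,i}l_i\rfloor+k_a+J\chi_a\pmod{J\pi},\qquad|k_a|\le C_n,\quad|q_a-\hat q_a|\le C_n\varepsilon_j.\tag{9}$$

Here $k_a\in\mathbb Z$, and the labels determine $\mu_{a,i}\in\mathcal M$. The constant $C_n$ depends only on $n$, since slopes are at most $3$, each clock has at most $\max(n,2)$ summands, and the omitted pulses are at most $\varepsilon_j$.

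For each $i$, the labels name an index coordinate of $x_i$ and a state coordinate of $u$. Their sum is a clock of the third kind. Its value at $x$ is congruent modulo $\tau$ to $\eta^5\varepsilon_j(|S|(l_i\bmod J\Pi\eta^{-3})+\iota)$. Since $3\delta_j<\eta^5\varepsilon_j/2$, its cell in $\mathbf b_j$ carries the quantities (7) for $l_i$ and the correct prime. Write $o_{a,i}$ and $e_{a,i}$ for their values at $\mu_{a,i}$.

Since $J>2C_n$, the residues in the labels determine $k_a$. Put

$$q_a^*=\hat q_a-\varepsilon_j\Big(k_a+J\chi_a+\sum_ie_{a,i}\Big),\qquad o=\pi\varepsilon_j\sum_io_{a,i}.$$

Then $q_a^*\equiv o\pmod\omega$, and

$$|q_a-q_a^*|\le(2C_n+J+n\pi)\varepsilon_j\le(n+1)\omega/J.$$

Hence $q_a=q_a^*+\omega\{(q_a-o)/\omega\}$.

Each remaining variable has the form $(q_a-q_a^0)/\varrho$, where $\varrho\in\{\tau,h,\varepsilon_i\}$ and $q_a^0\in\varrho\mathbb Z$. The integer $\lfloor\hat q_a/\varrho\rfloor-q_a^0/\varrho$ is zero for a variable $W$. For $X$ and $Y$ it lies in $[-2,2]$, so it is determined by the residues in the labels and the state. Finally, $\operatorname{frac}(\hat q_a/\varrho)$ is a combination of the lower stored digits, with coefficients at most $1$. This proves (8). $\square$

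### Step 6. The correction

We attach to each active chain a polynomial $F_{\mathbf c}$ in its variables. At stage $0$ it is $P(Y)+\sum\rho_\beta X^\beta$.

Given $F_{\mathbf c}$, substitute (8) for its variables. Then replace each datum $D$ by $\bar q_a/\kappa_j$, where $a$ is the coordinate that stores it. Call the result $\widetilde F_{\mathbf c}$. We have $\bar q_a/\kappa_j=D+\xi$, where $\xi$ is a stage-$j$ deviation. So $\widetilde F_{\mathbf c}$ arises from $F_{\mathbf c}$ by adding linear combinations of stage-$j$ deviations to the variables other than the earlier deviations. Put

$$F'_{\mathbf c}=\phi_{\mathbf b_j}\,(F_{\mathbf c}-\widetilde F_{\mathbf c}),$$

and attach $F'_{\mathbf c}$ to every extension of $\mathbf c$ by one stage.

By induction, $F_{\mathbf c}$ depends only on the type, has degree at most $d_1$, and has coefficients $O(\eta^{-C})$. Each of its monomials contains at least $j$ deviations, and each monomial of $F'_{\mathbf c}$ contains at least $j+1$.

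**Lemma 3.4.** *There is a finite set $\mathcal N$, depending only on $n,K,M,\ell_*$, with the following property. For each $j$ there is a smooth ridge sum $\Psi_j$ with directions in $\mathcal N$ such that, whenever $\|q-Q_k(x)\|_\infty\le\Delta_k$,*

$$\Psi_j(q)=\sum_{\mathbf c=(\mathbf b_0,\dots,\mathbf b_j)\text{ active}}\phi_{\mathbf b_j}\widetilde F_{\mathbf c}+\text{negligible}.$$

*The derivatives of order $i\le d+1$ of its univariate functions are $O(\eta^{-C}\varepsilon_j^{-i})$.*

*Proof.* By Hermite interpolation, choose polynomials $\Lambda_\ell$ that equal $1+O((t-\ell)^r)$ at $\ell$ and are divisible by $(t-\ell')^r$ for every other $\ell'\in\{0,\dots,\ell_*\}$.

For each type that occurs at some $x$, form

$$\theta\big(\pi\{q_{\rm key}/\omega\}\big)\prod_p\Lambda_{\ell_p}(\bar\sigma_p/\kappa_j)\ \cdot\ \phi_{\mathbf b_j}\widetilde F_{\mathbf c}.\tag{10}$$

Here $q_{\rm key}$ is the key coordinate named in the label of the $u$-cell. Write each barred coordinate as $\omega\{q_a/\omega\}$, and each $\bar\sigma_p-\kappa_j\ell'$ as $\omega\{(\sigma_p-\kappa_j\ell')/\omega\}$. Keep the factors

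$$\{q_{\rm key}/\omega\}^r,\qquad\{z_p/\omega\}^r,\qquad\{(\sigma_p-\kappa_j\ell')/\omega\}^r\quad(\ell'\ne\ell_p)\tag{11}$$

intact, and expand the rest. Then (10) is a linear combination, with coefficients $O(\eta^{-C})$, of products of quantities $\{(q_a-o)/\omega\}$. Every product contains all the factors (11). Replace each product by the bracket of Lemma 2.3, and let $\Psi_j$ be the sum over all types.

A bracket with $D$ entries is a ridge sum with directions $\nu\in\mathbb Z^M$, $\|\nu\|_1\le D$. The number of entries is bounded in terms of $n,K,\ell_*$, and this fixes $\mathcal N$. The states affect only the periods, offsets and coefficients of the univariate functions. The derivative bounds follow from $\omega\ge\varepsilon_j$.

Consider the type of a chain that is active at $x$. In each product, at most $d_1$ factors come from the last term in (8), and each has modulus at most $(n+1)/J$. Fewer than $2r$ factors equal $\{q_{\rm key}/\omega\}=1/\pi+O(\Delta_k/\omega)$. All other factors are $O(\eta^8)$. The sum of the moduli is therefore at most $1/4$, and the brackets reproduce (10) exactly. The key factor and the factors $\Lambda_{\ell_p}$ in (10) equal $1$ up to negligible errors. Distinct active chains have distinct types, so these terms give the stated sum.

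For any other type, one of the following holds.

- One of its channels belongs to no active cell. Then $z_p$ or $\sigma_p$ lies in $\tau\mathbb Z\subset\omega\mathbb Z$ at $Q_k(x)$.
- Its channels are those of an active multicell, but some $\ell_p$ differs from the true label $\ell'$. Then $\sigma_p-\kappa_j\ell'\in\omega\mathbb Z$ at $Q_k(x)$.
- Its channels, labels and parent choices are those of an active chain, but its state is wrong. Then $q_{\rm key}\in\omega\mathbb Z$ at $Q_k(x)$, by the choice of $s(u,\cdot)$.

In each case one of the factors (11) is $O((\Delta_k/\omega)^r)$. By Lemma 2.3, the term is negligible. $\square$

### Step 7. Conclusion

We claim that, up to negligible errors,

$$E-\sum_{i<j}\Psi_i=\sum_{\mathbf c=(\mathbf b_0,\dots,\mathbf b_j)\text{ active}}\phi_{\mathbf b_j}F_{\mathbf c}\qquad(0\le j<r).$$

For $j=0$ this follows from (5) and (6). By Lemma 3.4, subtracting $\Psi_j$ leaves $\sum_{\mathbf c}F'_{\mathbf c}$. Multiply this by the sum (6) for stage $j+1$. In the term belonging to $\mathbf b_{j+1}$, chains that do not end in a parent of $\mathbf b_{j+1}$ contribute negligibly, by Step 3. This proves the claim for $j+1$.

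After stage $r-1$, every remaining monomial contains $r$ deviations. Hence $E-\sum_{j<r}\Psi_j$ is negligible. Put

$$\Phi_k=\widehat\Phi+\alpha\sum_{j<r}\Psi_j.$$

For large $B_*$, the negligible error is at most $\tau_{k+1}^{2\gamma+1}$, so (4) holds. The univariate functions of $\Phi_k$ have derivatives of order $d+1$ that are

$$O\big(\alpha\eta^{-C}\tau^{-\gamma(d+1)}\big),\quad\text{hence at most }\tau_{k+1}^{-(d+1)/2}.$$

This completes the induction.

At level $k$, each $G_\nu$ changes in $C^2(\mathbb R)$ by $O(\alpha\eta^{-C}\tau^{-2\gamma})=O(\eta^{-C}\tau)$. For large $B_*$ these changes sum to less than $1$, so $\Phi_k$ converges in $C^2$ to a ridge sum $\Phi$ as required. The curves converge uniformly to $2$-Lipschitz curves. They define a triangular map $Q$ with $\|Q-Q_k\|_\infty\le2C_0\tau_{k+1}$.

By (4), $|f_{\le k}-\Phi_k|\le\alpha_{k+1}$ on the ball of radius $\tau_{k+1}$ about $Q(x)$. The second derivatives of this function are bounded uniformly in $k$. Its gradient at $Q(x)$ is therefore $O(\alpha_{k+1}/\tau_{k+1}+\tau_{k+1})$. Letting $k\to\infty$ gives (3). This proves Theorem 3.1. $\square$

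## 4. Separable Convex Programs with Prescribed Optimal Value

We first treat small perturbations of a quadratic.

**Lemma 4.1.** *For $s>2n$ there is a constant $C_s$ such that $g+C_s|x|^2$ is representable on $I^n$ whenever $\|g\|_{C^s(\mathbb R^n)}\le1$.*

*Proof.* First let $f,Q,\Phi$ be as in Theorem 3.1. We show that $f+C|x|^2$ is representable, with $C$ depending only on $n$ and $K$.

For each relation $y_j=\psi_j(p_j)$, choose $\varphi_j$ with $\varphi_j'(t)=\psi_j(t)+3t$. Then $1\le\varphi_j''\le5$ and $1/5\le(\varphi_j^*)''\le1$ almost everywhere. With $v_j=y_j+3p_j$, the Fenchel–Young gap

$$\Theta_j=\varphi_j(p_j)+\varphi_j^*(v_j)-p_jv_j$$

is a nonnegative $C^1$ function of $q=(x,y)$. It vanishes at $Q(x)$, and hence so does its gradient. Moreover

$$\Theta_j=\varphi_j(p_j)+\big(\varphi_j^*(v_j)-v_j^2/10\big)+\Omega_j,\qquad\Omega_j=v_j^2/10-p_jv_j\ge y_j^2/20-3p_j^2.$$

The first two terms are convex ridge functions. Since $p_j$ involves only earlier coordinates, we can choose positive weights $w_j$ in decreasing order of $j$, and then $C$, so that the quadratic form

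$$\sum_jw_j\Omega_j+C|x|^2-\tfrac12\sum_{\nu\in\mathcal N}\langle\nu,q\rangle^2$$

is positive definite. It is then a sum of squares of linear forms. Each $G_\nu(t)+t^2/2$ is convex. Thus

$$F(x,y)=\Phi(x,y)+\sum_jw_j\Theta_j(x,y)+C|x|^2$$

is a sum of convex ridge functions with Lipschitz derivatives. By (3), $\nabla_yF=0$ at $Q(x)$. Hence $\min_yF(x,y)=f(x)+C|x|^2$ for $x\in I^n$.

Now choose $K$ with $s(K-2)\ge2\gamma+1=2Kn+9$. List the integers $l(2\gamma)^k$, for $K\le l<2\gamma K$ and $k\ge0$, in increasing order as $e_0<e_1<\cdots$. Consecutive ratios are at most $1+1/K$. Put $t_i=B_*^{-(2r+2)(K-1)e_i}$.

Let $\chi$ be a smooth compactly supported kernel that reproduces polynomials of degree at most $s$, and let $\chi_t=t^{-n}\chi(\cdot/t)$. Put $g_0=g*\chi_{t_0}$ and $g_i=g*(\chi_{t_i}-\chi_{t_{i-1}})$. Then $g=\sum_ig_i$. For $i\ge1$ and $|\beta|\le d+1$,

$$|\partial^\beta g_i|\le C\,t_{i-1}^s\,t_i^{-|\beta|},\qquad t_{i-1}^s\le t_i^{(2\gamma+1)/(K-1)}.$$

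Take $c>0$ small, independently of $g$. For each fixed $l$, the functions $cg_i$ with $e_i=l(2\gamma)^k$ satisfy (2) for $B_0=B_*^l$. So $cg$ is a finite sum of functions covered by Theorem 3.1. Add their representations and divide by $c$. $\square$

To pass to general $f$, we use the identity

$$\delta\log\sum_ie^{\ell_i(x)/\delta}=\min_{y\in\mathbb R}\Big(y-\delta+\delta\sum_ie^{(\ell_i(x)-y)/\delta}\Big),\tag{12}$$

where the $\ell_i$ are affine and $\delta>0$. It shows that the left side is representable. We need approximation by these functions together with derivatives.

**Lemma 4.2.** *Let $p$ be $C^\infty$ with $\nabla^2p\succ0$ on an open convex set $U$, and let $V\subset U$ be compact. For every $m$, the function $p$ is a limit of functions (12), uniformly on $V$ with all derivatives up to order $m$.*

*Proof.* Let $\ell_z$ be the affine function tangent to $p$ at $z$. Let $\chi\in C_c^\infty(U)$ be nonnegative and equal to $1$ near $V$. Substituting $z=x+\sqrt\delta\,w$ gives

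$$\delta\log\Big(\delta^{-n/2}\int e^{\ell_z(x)/\delta}\chi(z)\,dz\Big)=p(x)+\delta\log A_\delta(x),$$

where

$$A_\delta(x)=\int\exp\Big(-\int_0^1t\,\big\langle\nabla^2p(x+t\sqrt\delta\,w)w,w\big\rangle\,dt\Big)\,\chi(x+\sqrt\delta\,w)\,dw.$$

Each $x$-derivative of the integrand is bounded by a polynomial in $|w|$ times $e^{-c|w|^2}$, uniformly for small $\delta$. Also $A_\delta$ is bounded away from zero on $V$. Hence $\delta\log A_\delta\to0$ with all derivatives. For fixed $\delta$, replace the integral over $z$ by Riemann sums, and absorb the positive weights into the affine functions. $\square$

We can now prove the main result.

**Theorem 4.3.** *Let $X\subset\mathbb R^n$ be compact and convex. Let $f$ be of class $C^s$ near $X$, where $s>2n$, and suppose that $\nabla^2f\succ0$ on $X$. Then there are matrices $U,V$ and finitely many convex functions $\varphi_j:\mathbb R\to\mathbb R$, with locally Lipschitz derivatives, such that*

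$$f(x)=\min\Big\{\sum_j\varphi_j(z_j)\ :\ z=Ux+Vy,\ y\in\mathbb R^m\Big\}\qquad\text{for all }x\in X.$$

*Proof.* We may assume that $X\subset I^n$. Choose $c>0$ so that $f-c|x|^2$ has uniformly positive definite Hessian on a convex neighbourhood of $X$. Fix $2n<s'<s$.

By mollification and Lemma 4.2, $f-c|x|^2$ is a limit of functions (12) in the $C^{s'}$ norm on a fixed smaller neighbourhood. Multiplying the error by a fixed cutoff, we obtain

$$f=\ell+\big(g+c|x|^2\big)\quad\text{on }X,$$

where $\ell$ has the form (12) and $\|g\|_{C^{s'}(\mathbb R^n)}\le c/C_{s'}$. The second summand is representable by Lemma 4.1. $\square$

Suppose that the objective and constraint functions of a convex program over a polytope all satisfy these hypotheses. Applying the theorem to each of them gives a program with separable convex objective and constraints, and with the same optimal value and the same optimal points $x$. It belongs to the class studied in [9, 14]. There is also a statement for sets.

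**Corollary 4.4.** *Let $D\subset\mathbb R^n$ be a convex body whose boundary is of class $C^s$, $s>2n$, and has positive Gaussian curvature. Then $D$ is the projection of a set defined by linear equations and one separable convex inequality.*

*Proof.* Assume $0\in\operatorname{int}D$. Away from $0$, the squared gauge of $D$ is $C^s$ with positive definite Hessian. Take its regularized maximum with $\frac14+\delta|x|^2$, for small $\delta$. This gives a function $f$ that satisfies the hypotheses of Theorem 4.3 on $2D$ and has $D$ as its sublevel set at height $1$. The optimal value function of its representation is convex on $\mathbb R^n$ and equals $f$ on $2D$. So it exceeds $1$ outside $D$. The required set is given by $z=Ux+Vy$ and $\sum_j\varphi_j(z_j)\le1$. $\square$

**Example 4.5.** The series $f(x_1,x_2)=\sum_{j\ge1}e^{-jx_1}j^{-x_2}$ is analytic for $x_1>0$. Its Hessian is positive definite, since the vectors $(j,\log j)$ span $\mathbb R^2$. On each compact convex subset of this half-plane, the infinite ridge sum is therefore the optimal value of a finite program (1).

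The exponent $2n$ cannot be lowered, even for the larger class of programs in [9].

**Theorem 4.6.** *Let $2\le s<2n$. Consider the functions $f\in C^s(I^n)$ that agree, on some cube, with an attained minimum*

$$\min_y\{g_0(x,y):g_i(x,y)\le0,\ i=1,\dots,m\},$$

*where all the $g_i$ are real-valued separable convex functions. They form a meagre subset of $C^s(I^n)$. In particular, a generic strongly convex function in $C^s(I^n)$ has no such representation.*

*Proof.* Let $F$ be the set of $(x,y,t)$ that satisfy the constraints and $g_0(x,y)\le t$. Choose a relative interior point of $F$. A constraint that is active there vanishes on $F$. Each of its univariate summands is then affine on the corresponding coordinate projection of $F$. Such constraints can therefore be replaced by the equations of $\operatorname{aff}F$ and bounds on the coordinates.

In coordinates $w$ on $\operatorname{aff}F$ centred at the chosen point, we obtain $F=\{w:H_i(w)\le0\}$. Here the $H_i$ are finitely many sums of convex ridge functions, $H_i(0)<0$, and $(x,t)=T(w)$ for an affine map $T$.

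By Baire's theorem, there are a rational cube $C$ and an integer $R$ such that the compact set $D=T(F\cap\{|w|\le R\})$ contains the graph of $f|_C$. Over $C$, the set $D$ lies in the epigraph of $f$. Enlarge $R$ so that $H_i(0)\le-1/R$, and so that $R$ bounds the dimension, the number of terms, the coefficients, and the Lipschitz constant of $f$. After changing the univariate functions outside a bounded interval, we may also assume that $R$ bounds their Lipschitz constants and their values at $0$.

Let $\mathcal V(C,R)$ be the class of all $f$ that admit such a set $D$ with these bounds. There are countably many classes, so it suffices to show that each is nowhere dense.

A uniformly bounded, uniformly Lipschitz family of convex functions on a compact interval has $\epsilon$-entropy $O(\epsilon^{-1/2})$ in the uniform norm [2]. Changing all data by $\epsilon$ moves $D$ by $O(\epsilon)$ in the Hausdorff distance, as one sees by contracting $w$ towards $0$. If the sets $D$ of two members of $\mathcal V(C,R)$ are $O(\epsilon)$-close, then these members differ by $O(\epsilon)$ on the concentric half-cube. Hence the closure of $\mathcal V(C,R)$ has $\epsilon$-entropy $O(\epsilon^{-1/2})$ there.

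On the other hand, adding disjointly supported bumps shows that every ball of $C^s(I^n)$ contains $\exp(c\epsilon^{-n/s})$ functions that are $\epsilon$-separated on the half-cube. Since $n/s>1/2$, the closure contains no ball. The last assertion follows because the strongly convex functions form an open set. $\square$

Finally, extra smoothness does not compensate for a degenerate Hessian.

**Example 4.7.** Take a strongly convex $f\in C^3(I^2)$ with no representation as in Theorem 4.6, and let

$$D=\{(x,t):x\in I^2,\ f(x)\le t\le1+\max f\}.$$

Write $D=\bigcap_j\{\ell_j\le0\}$, with affine functions $\ell_j$ whose coefficients are bounded. Let $\vartheta\ge0$ be a $C^\infty$ convex function on $\mathbb R$ whose zero set is $(-\infty,0]$. Then $g=\sum_j2^{-j}\vartheta(\ell_j)$ is a $C^\infty$ convex function on $\mathbb R^3$ with zero set $D$.

If $g$ were representable on a cube containing $D$, then $f(x)=\min\{t:g(x,t)\le0\}$, with $(x,t)$ restricted to that cube, would give a representation of $f$ as in Theorem 4.6. Hence the assumption $\nabla^2f\succ0$ in Theorem 4.3 cannot be replaced by convexity alone.
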